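# Square-root bounds on the message dimension of settling, noise-tolerant and initialization-free optimization algorithms over unbalanced digraphs of unknown size

Claude

*Autonomous unpublished manuscript*

*Abstract:* - This paper considers distributed strongly convex optimization with local inequality constraints for heterogeneous linear agents on a strongly connected digraph. The usual remedy for imbalance is to broadcast an $N$-dimensional eigenvector estimate with a prescribed initial value. We determine, up to logarithmic factors, how short the broadcast can be when no initial value is prescribed. The agents have distinct identifiers in $\{1,\dots,N^2\}$, know their in-neighbors, and know only the upper bound $N$ on their number. An algorithm must reach a fixed accuracy from every initial state under link errors of size $\delta$. Its messages lie in $[0,1]^k$ and must be able to converge when there are no errors. First, every such deterministic algorithm with error below $1/20$ is shown to satisfy $k\log_2\lceil2/\delta\rceil>\frac1{10}\sqrt{N\log_2N}$ for large $N$. Next, for a fixed decision dimension and known bounds on the data, a sampled-data algorithm with $O(\sqrt N\log^{7/2}N)$-bit messages is constructed. Its running time is not optimized. Finally, two exactly computed examples show why simpler schemes fail.

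*Key-Words:* - Lower bounds, Weight-unbalanced digraphs, Initialization-free algorithms, Multi-agent systems, Distributed optimization

## 1 Introduction

In power grids and sensor networks, agents join, leave and lose their state while an optimization algorithm is running. It is therefore valuable for an algorithm to converge from every initial state, [2], and to need neither the exact number of agents nor long messages.

On weight-balanced digraphs, the algorithms of [3], [4] exchange vectors whose dimension does not depend on the number $N$ of agents. Unbalanced digraphs are harder when agents do not know who hears them. In [5], averaging was shown to be impossible for anonymous agents without out-degree information. With identifiers, the imbalance can be removed by estimating a left eigenvector, [6], [7], by an epigraph reformulation, [8], or by the recent anchoring method of [9]. Each of these methods adds about $N$ numbers to every message.

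The eigenvector estimator was applied to heterogeneous linear agents in [10]. Yang, Yu and Gao, [1], added local inequality constraints. Their agents broadcast $N+2d$ numbers, where $d$ is the decision dimension. Their convergence theorem is stated for arbitrary initial outputs, integral states and nonnegative multipliers. However, the estimator must start from the standard basis vectors, [1, Remark 3]. This paper asks whether that initialization can be removed, and how much of the estimator's length can be removed with it.

Related questions are studied in distributed computing. An algorithm that converges from every state and whose messages stop changing is called silent and self-stabilizing, [11]. Its final messages form a locally checkable proof of correctness, [12], [13]. On undirected graphs, a spanning tree certifies a count with $O(\log N)$ bits per agent, [12], [14]. For one-way links, self-stabilization was studied in [15], and local checking of acyclicity and reachability in [16]. The polynomial lower bounds of [17] for aggregation in digraphs concern time, and do not exclude short messages.

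To our knowledge, no polynomial lower bound on message length was known for the present problem, and no upper bound sublinear in $N$. The difficulty is that an agent cannot see whether its parent in a spanning tree hears it. Its cost may then be omitted from the sum without anyone noticing.

The main contributions, in the model of Section 3, are as follows.

(1) Every deterministic algorithm that is initialization-free, tolerates link errors and has settling messages needs $\Omega(\sqrt{N\log N})$ bits of message capacity to reach an error below $1/20$ (Theorem 1). The algorithm may be nonlinear, time-varying and of any order. The hard networks have diameter at most four and quadratic costs with identity Hessians.

(2) The exponent $1/2$ is attained on all strongly connected digraphs, with private inequality constraints and any prescribed accuracy (Theorem 2). Compared with [1], [6]-[10], the messages are sublinear in $N$. The algorithm uses common sampling instants and unrestricted local computation.

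(3) For fixed problem parameters, $O(\log N)$ bits suffice if the number of agents is known exactly, if the digraph is balanced with unit weights, if the initial state is prescribed, or if the messages need not settle (Proposition 1).

Section 2 collects preliminaries and Section 3 formulates the problem. Section 4 proves the bounds, Section 5 gives two examples, and Section 6 concludes. No result below relies on the convergence theorem of [1].

## 2 Preliminaries

### 2.1 Notations

The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. Logarithms are to base 2. The domain of a map $P$ is $\operatorname{dom}P$. For weights $\omega$ and a set $K$, we write $\omega(K)=\sum_{v\in K}\omega(v)$. Throughout, $N\ge2$.

### 2.2 Convex Analysis

Let $f$ be differentiable and $m$-strongly convex, and let $\Omega\subseteq\mathbb R^d$ be nonempty, closed and convex. Put $\phi(\lambda)=\arg\min_{y\in\Omega}\{f(y)-\lambda^\top y\}$. Adding the optimality conditions at $\lambda$ and $\lambda'$ gives the following standard fact.

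**Lemma 1** $(\lambda-\lambda')^\top(\phi(\lambda)-\phi(\lambda'))\ge m\|\phi(\lambda)-\phi(\lambda')\|^2$. In particular, $\phi$ is $1/m$-Lipschitz.

### 2.3 Graph Theory

Let $\mathcal G$ be a loopless digraph on a set $\mathcal V$ of agents. Agent $i$ *hears* $j$ if there is an edge from $j$ to $i$, and $\mathcal N_i$ is the set of agents that $i$ hears. The unit-weight Laplacian is given by $(L\eta)_i=\sum_{j\in\mathcal N_i}(\eta_i-\eta_j)$. The digraph is balanced if $\mathbf 1^\top L=0$. We also need the standard girth bound.

**Lemma 2** A simple undirected graph with $1\le M\le N$ vertices and no cycle of length at most $2\lceil\log N\rceil$ has fewer than $2M$ edges.

**Proof 1** Otherwise, repeatedly deleting vertices of degree at most two leaves a nonempty subgraph of minimum degree at least three. From one of its vertices there are more than $N$ non-backtracking walks of length $\lceil\log N\rceil$. Two have the same endpoint, which gives a forbidden cycle. ∎

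## 3 Problem formulation

As in [1], agent $i$ has the dynamics

$$\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i\in\mathbb R^d. \tag{1}$$

The outputs should approach the solution $y^*$ of

$$\min_y\ \sum_{i\in\mathcal V}f_i(y)\quad\text{s.t.}\quad g_i(y)\le0,\ \ i\in\mathcal V. \tag{2}$$

The numbers $N$, $d$ and $0<m\le1\le R$ are known to all agents. A network is *admissible* if it satisfies the following assumptions.

**Assumption 1** The digraph is strongly connected, $\mathcal V\subseteq\{1,\dots,N^2\}$ and $|\mathcal V|\le N$.

**Assumption 2** Each $f_i$ is differentiable and $m$-strongly convex. The components of $g_i$ are differentiable and convex. Problem (2) has KKT multipliers $\mu_i^*$ such that $y^*$ and all vectors $\lambda_i^*=\nabla f_i(y^*)+\nabla g_i(y^*)^\top\mu_i^*$ have norm at most $R$.

**Assumption 3** $\operatorname{rank}(C_iB_i)=d$.

Let $\phi_i$ be the map of Lemma 1 for $f_i$ and $\{y:g_i(y)\le0\}$. The KKT conditions give

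$$\phi_i(\lambda_i^*)=y^*,\qquad \sum_{i\in\mathcal V}\lambda_i^*=0. \tag{3}$$

By Assumption 3 there are matrices with $C_iB_i\Upsilon_i=C_iA_i$ and $C_iB_i\Psi_i=I_d$, as in [1], [10].

Agent $i$ broadcasts a signal $w_i(t)\in[0,1]^k$, which includes everything that other agents can observe about it. For each $j\in\mathcal N_i$, it separately receives a signal $w_{ij}(t)\in[0,1]^k$. The *type* of the agent consists of $i$, $\mathcal N_i$, $f_i$, $g_i$ and its plant.

An *algorithm* assigns to each type a deterministic controller for (1), which reads the $w_{ij}$ and produces $u_i$ and $w_i$. A *local trajectory* is a solution of this controlled system on a half-line $[t_0,\infty)$, from any initial time and state. The lower bound uses only one property: a tail of a local trajectory is again a local trajectory.

A *$\delta$-run* is a family of local trajectories, one per agent and on a common half-line, such that $\|w_{ij}(t)-w_j(t)\|_\infty\le\delta$ on all links at all times. We require two properties on every admissible network.

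**(P1) Initialization-free and noise-tolerant.** Every $\delta$-run satisfies $\limsup_{t\to\infty}\|y_i(t)-y^*\|\le\epsilon$ for all $i$.

**(P2) Settling.** There is a $0$-run in which all $w_i(t)$ converge.

**Remark 1** Property (P2) holds whenever the closed loop has an equilibrium. The cube $[0,1]^k$ is a normalization, so $1/\delta$ is the ratio of the signal range to the tolerated error. Some tolerance is needed for a dimension bound, because one exact real number can encode any bit string.

## 4 Lower and Upper Bounds on the Message Dimension

### 4.1 The lower bound

Let $\Sigma$ be a finite alphabet. A *labeling* assigns a symbol $\sigma_i\in\Sigma$ to each agent. An *acceptance rule* decides whether agent $i$ accepts from its type and the symbols on $\mathcal N_i\cup\{i\}$. A labeling is *accepted* if all agents accept. The next lemma adapts the passage from silent algorithms to local proofs, [11]-[13], to real-valued signals.

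**Lemma 3** An algorithm satisfying (P1) and (P2) with $\delta>0$ defines an acceptance rule with $|\Sigma|=\lceil2/\delta\rceil^k$ and the following properties.

(1) Every admissible network has an accepted labeling.

(2) Suppose that an agent has the same type and sees the same symbols in accepted labelings of two admissible networks. Then their optimal solutions are at distance at most $2\epsilon$.

**Proof 2** Divide $[0,1]^k$ into $\lceil2/\delta\rceil^k$ equal cubes, and let $\Sigma$ be the set of their centers. Agent $i$ accepts if it has a local trajectory in which $w_i$ stays within $\delta/2$ of $\sigma_i$ and each $w_{ij}$ stays within $\delta/2$ of $\sigma_j$, in the maximum norm. Call this trajectory a witness.

Each limit in (P2) is within $\delta/4$ of a center. Tails of that run are witnesses for these centers, which proves (1).

For an accepted labeling, any choice of witnesses forms a $\delta$-run after restriction to a common half-line. In (2), choose the same witness for the common agent in both networks and apply (P1) twice. ∎

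Put

$$n=\lfloor(N-1)/3\rfloor,\qquad U=\{n+2,\dots,N^2\},\qquad \beta=\left\lceil\tfrac1{10}\sqrt{N\log N}\right\rceil .$$

Agent $1$ is the *hub*, agents $2,\dots,n+1$ are *listeners*, and agents in $U$ are *sources*. Fix the cost, constraint and plant of every identifier. The next lemma shows that short symbols always allow many sources to be hidden from the hub.

**Lemma 4** Let $N$ exceed an absolute constant and let $|\Sigma|\le2^\beta$. For every acceptance rule there is a digraph $\mathcal G$ on the hub, the listeners and $n$ sources with the following property. Every accepted labeling of $\mathcal G$ extends to an accepted labeling of a digraph $\mathcal G'$ with $q$ additional sources, where $n/2\le q\le n$ and the hub hears the same agents. Both digraphs are strongly connected and have diameter at most four.

**Proof 3** Put $s=2\beta$ and $r=\lfloor n/4\rfloor$.

*Step 1: free and blocked views.* A *context* $c=(l,\sigma_1,\sigma_l)$ consists of a listener and symbols for the hub and that listener. A *view* is a map from a subset of $U$ to $\Sigma$. A view $V$ is *$c$-valid* if

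- $|\operatorname{dom}V|=s$;
- listener $l$, with symbol $\sigma_l$, accepts when it hears exactly $\operatorname{dom}V$ with the symbols $V$;
- every $j\in\operatorname{dom}V$, with symbol $V(j)$, accepts when it hears only the hub with symbol $\sigma_1$.

A view $P$ with fewer than $s$ entries is *$c$-free* if, for every $X\subseteq U$ with $|X|\le N$, it has a $c$-valid extension whose new identifiers all lie outside $X$.

If such a view $P$ is not $c$-free, fix a set $X(c,P)\subseteq U$ of size at most $N$ that contains a new identifier of every $c$-valid extension. For a free view put $X(c,P)=\emptyset$. These sets depend only on the acceptance rule.

*Step 2: choice of the sources.* Let $\pi$ be a sequence of $s$ pairs in $U\times\Sigma$ with distinct identifiers. Let $P_a$ be the view formed by its first $a$ pairs, and put

$$Y(c,\pi)=\bigcup_{a=0}^{s-1}X(c,P_a).$$

Each such set has at most $sN$ elements. The number of pairs $(c,\pi)$ is at most

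$$n2^{2\beta}(N^22^\beta)^s=2^{(1/50+o(1))N\log N}. \tag{4}$$

Let $\mathcal A$ be a uniformly random $n$-subset of $U$. Since $|U|\ge N^2/2$,

$$\Pr\{|\mathcal A\cap Y(c,\pi)|\ge r\}\le\binom{sN}{r}\Big(\frac n{|U|}\Big)^r\le\Big(\frac{25s}N\Big)^r=2^{-(1/24+o(1))N\log N}. \tag{5}$$

By (4) and (5), we can fix $\mathcal A$ such that

$$|\mathcal A\cap Y(c,\pi)|<r\quad\text{for all }c,\pi. \tag{6}$$

*Step 3: few neighborhoods are rigid.* Fix a labeling $\sigma$ of $\mathcal A\cup\{1\}$ and a listener $l$. Call an $s$-subset $S\subseteq\mathcal A$ *rigid* if, for some $\sigma_l$ and with $c=(l,\sigma_1,\sigma_l)$, the view $\sigma|_S$ is $c$-valid and none of its proper restrictions is $c$-free. We count rigid sets by an encoding in the style of Kleitman and Winston, [18].

Fix $\sigma_l$ and a set $S$ that is rigid for this symbol. Start with an empty list and the empty view $P_0$. For $a=0,\dots,s-1$, do the following.

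- Append to the list, in increasing order, the unlisted elements of $\mathcal A\cap X(c,P_a)$.
- Select the first listed element $j$ of $S\setminus\operatorname{dom}P_a$, and add $(j,\sigma_j)$ to $P_a$ to form $P_{a+1}$.

The element $j$ exists because $P_a$ is not free and $\sigma|_S$ is a valid extension of it. By (6), the final list has fewer than $r$ entries.

The selected positions increase strictly, since we always select the first remaining element and only append to the list. Hence the *set* of selected positions suffices to replay the procedure and recover $S$. There are thus at most $\binom rs$ rigid sets for each $\sigma_l$. The fraction of rigid sets is at most

$$2^\beta\binom rs\Big/\binom ns\le2^\beta4^{-s}=2^{-3\beta}. \tag{7}$$

*Step 4: choice of the edges.* Choose independent uniform $s$-subsets $S_l\subseteq\mathcal A$, one per listener. By (7), the probability that some labeling of $\mathcal A\cup\{1\}$ makes at least $n/2$ of them rigid is at most

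$$2^{\beta(n+1)}\,2^n\,2^{-3\beta n/2}<1.$$

Fix sets for which this does not happen. In $\mathcal G$, each source in $\mathcal A$ hears only the hub, listener $l$ hears $S_l$, and the hub hears all other agents.

*Step 5: hiding new sources.* Take an accepted labeling $\sigma$ of $\mathcal G$. Each view $\sigma|_{S_l}$ is valid in its actual context. More than $n/2$ of the sets $S_l$ are not rigid, so their views have a free proper restriction.

Process these listeners one at a time. Extend the free restriction to a valid view whose new identifiers avoid $\mathcal A$ and all sources added earlier. Add these new sources with the symbols given by the view, and let each hear only the hub. Let the listener hear exactly the domain of the new view.

Each step adds between $1$ and $s$ sources. Stop when their number $q$ first reaches at least $n/2$. Then $q<n/2+s\le n$, so the set to be avoided always has at most $N$ elements.

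The modified listeners and the new sources accept by validity. All other agents see what they saw before. In both digraphs, every agent reaches the hub and is reached from it in at most two steps. ∎

**Theorem 1** There is an absolute constant $N_0$ such that the following holds for $N\ge N_0$, $\epsilon<1/20$ and $\delta>0$. Every algorithm satisfying (P1) and (P2) under Assumptions 1-3 has

$$k\log\lceil2/\delta\rceil>\tfrac1{10}\sqrt{N\log N}. \tag{8}$$

**Proof 4** Let all plants be single integrators and fix a unit vector $\mathbf e$. Put $f_i(y)=\frac12\|y-\mathbf e\|^2$ for sources and $f_i(y)=\frac12\|y\|^2$ for the other agents. Put $g_i(y)=\mathbf e^\top y-2$. Assumption 2 holds with zero multipliers.

If (8) fails, the rule of Lemma 3 has $|\Sigma|\le2^\beta$. Lemma 3(1) and Lemma 4 give accepted labelings of $\mathcal G$ and $\mathcal G'$ that look the same to the hub. Both networks have at most $3n+1\le N$ agents. The distance between their optimal solutions is

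$$\frac{n+q}{2n+1+q}-\frac n{2n+1}\ge\frac{3n}{5n+2}-\frac n{2n+1}\ge\frac1{10}$$

for $n\ge2$. This contradicts Lemma 3(2). ∎

### 4.2 Relaying identifiers with small load

To match Theorem 1, we let every agent verify that each agent it hears is included in a spanning tree. The evidence travels over tree links and over links that have already been verified.

Let $\mathcal G$ satisfy Assumption 1. Fix a root $\rho$ and a spanning tree in which every $v\ne\rho$ is heard by its parent $p_v$. Define the *audience* and the *tree link* of $v$ by

$$E_v=\{v\}\cup\{i:v\in\mathcal N_i\},\qquad T_v=\{v,p_v\}\subseteq E_v,$$

with $T_\rho=\{\rho\}$. For $F\subseteq\mathcal V$, put $E_v^F=E_v$ if $v\in F$ and $E_v^F=T_v$ otherwise.

A set $K\subseteq\mathcal V$ *joins* $E_j$ *over* $F$ if $E_j$ lies in one connected component of the hypergraph on $\mathcal V$ with edges $E_v^F$, $v\in K$. This property is preserved when $F$ grows. Put

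$$\theta=\sqrt{N\log N},\quad D=2\lceil\log N\rceil,\quad Q=800\theta(D+1),\quad \Lambda=\lceil6Q\log N\rceil .$$

Thus $\Lambda=O(\sqrt N\log^{5/2}N)$.

**Lemma 5** Let $\omega$ be positive weights on $\mathcal V$ with total $W$, and let $F\subseteq\mathcal V$ have size $\nu\ge Q$. There are $j\in F$, $F'\subseteq F\setminus\{j\}$ and $K\subseteq\mathcal V$ such that $K$ joins $E_j$ over $F'$ and

$$|F'|\le Q,\qquad \omega(K)\le QW/\nu .$$

**Proof 5** Let $F_0=\{v\in F:\omega(v)\le2W/\nu\}$. Then $|F_0|\ge\nu/2$.

*Step 1: clusters.* Give the tree edge $\{v,p_v\}$ length $\omega(v)$, and put $a=32W/\nu$. Choose a maximal set of agents, called centers, at pairwise tree distances greater than $2a$. Let $M$ be their number.

If $M\ge2$, their balls of radius $a$ in the metric tree are disjoint, and each has length at least $a$. Hence $M\le\nu/32$, which also holds if $M=1$. Assign each agent to a center within distance $2a$. Two agents in one cluster are then connected by tree links of total weight at most $128W/\nu$.

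*Step 2: short connections.* We use the greedy spanner construction of [19]. Start with the empty graph $\mathcal H$ on the clusters and examine the agents $v\in F_0$ in turn. If $E_v$ meets two clusters at distance greater than $D$ in the current graph, add an edge between one such pair and mark it with $v$.

Let $F_1$ be the set of marks. By Lemma 2, $|F_1|<2M\le\nu/16$. If $j\in F_0\setminus F_1$, any two members of $E_j$ are connected using at most $D$ audiences from $F_1$ and at most $D+1$ tree paths from Step 1. The total weight of this connection is at most

$$130(D+1)W/\nu. \tag{9}$$

*Step 3: popular agents.* Call an agent *popular* if it lies in at least $\nu\theta/N$ of the audiences $E_v$, $v\in F_0$. Sample $\lceil\theta\rceil$ members of $F_0$ independently and uniformly. Their audiences miss a given popular agent with probability at most $\exp(-\theta^2/N)<1/N$. Hence some $F_2\subseteq F_0$ with $|F_2|\le2\theta$ has audiences that cover all popular agents.

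Unpopular agents occur at most $\nu\theta$ times in total in the audiences of $F_0$. The set $F_0\setminus(F_1\cup F_2)$ has at least $\nu/2-\nu/16-2\theta\ge\nu/4$ elements. It therefore contains an agent $j$ such that $E_j$ has at most $4\theta$ unpopular members.

*Step 4: joining $E_j$.* Take as terminals the unpopular members of $E_j$ and one member of each nonempty set $E_j\cap E_v$, $v\in F_2$. There are at most $6\theta$ terminals. Connect one terminal to all the others as in Step 2, and add the audiences of $F_2$. This connects all of $E_j$.

Let $F'\subseteq F_1\cup F_2$ index the audiences used, and let $K$ index all audiences and tree links used. Then $j\notin F'$ and $|F'|\le6\theta D+2\theta\le Q$. By (9),

$$\omega(K)\le\big(780\theta(D+1)+4\theta\big)W/\nu\le QW/\nu. \qquad ∎$$

The next proof removes agents in the reverse order of their verification, as the decongestion lemma of Freedman and Hastings, [20], does for edges. The load is controlled by exponential weights, as in online routing, [21].

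**Lemma 6** There are stages $\tau_j\in\{1,\dots,\Lambda\}$ and sets $K_j\subseteq\mathcal V$, for $j\in\mathcal V$, such that $K_j$ joins $E_j$ over $\{v:\tau_v<\tau_j\}$ and every agent belongs to at most $\Lambda$ of the sets $K_j$.

**Proof 6** We remove agents one at a time, grouped in batches. Let $F$ be the set of remaining agents and $\nu=|F|$. The load of an agent is the number of sets $K_j$ chosen so far that contain it. Give each $v\in\mathcal V$ the weight $(1+1/Q)^{\operatorname{load}(v)}$. Each batch has a reserved set $Z$, which is initially empty.

While $\nu\ge2Q$, do the following.

- If $|Z|>\nu/2$, begin a new batch.
- Apply Lemma 5 to $F\setminus Z$, which has at least $\nu/2\ge Q$ elements.
- Remove the resulting agent $j$, put $K_j=K$, and add $F'$ to $Z$.

When $\nu<2Q$, put all remaining agents in a new, final batch with $K_j=\mathcal V$. For them, the tree links alone join $E_j$.

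Number the batches in reverse order, and let $\tau_j$ be the number of the batch of $j$. The members of the set $F'$ chosen for $j$ are reserved until the batch of $j$ ends. They therefore have smaller stages, which gives the joining property.

Each step multiplies the total weight by at most $1+2/\nu$. Before the final batch, this total is thus at most

$$N\prod_{\nu=1}^N(1+2/\nu)=\tfrac12N(N+1)(N+2)\le N^4 .$$

Since $(1+1/Q)^Q\ge2$, every load is then at most $4Q\log N$. The final batch adds less than $2Q$, so all loads are at most $\Lambda$.

A batch that ends because $|Z|>\nu/2$ has removed more than $\nu/(2Q)$ agents. It has therefore divided the number of remaining agents by more than $1+1/(2Q)$. Hence there are at most $2Q\log N+2\le\Lambda$ batches. ∎

### 4.3 The optimality certificate and the algorithm

Let $0<\epsilon\le1$ and put

$$\gamma=\frac{m\epsilon^2}{12R},\quad \kappa=\frac{m\gamma}{2N\sqrt d},\quad \Gamma=\{z\in\kappa\mathbb Z^d:\|z\|\le2R\},\quad b=d\log\frac{NdR}{m\epsilon}.$$

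The label of agent $i$ contains the following fields:

- identifiers $\rho_i$ and $p_i$, an integer $h_i\in[0,N]$, and a stage $\tau_i\in\{1,\dots,\Lambda\}$;
- at most $\Lambda$ *records* $(j,\tau,\ell,e)$, each with a subject identifier $j$, a stage $\tau$, a level $\ell\in\{1,\dots,N\}$ and an endorser identifier $e$;
- integers $c_i^1,\dots,c_i^\Lambda$ of absolute value at most $N\Lambda$;
- vectors $\hat y_i,\lambda_i\in\Gamma$, and $\zeta_i\in\kappa\mathbb Z^d$ with $\|\zeta_i\|\le2NR$.

A label occupies $O(\Lambda\log N+b)$ bits. Records with different holders are counted as different records. The following notions depend only on what agent $i$ sees.

The *children* of $i$ form the set $\operatorname{ch}(i)=\{j\in\mathcal N_i:p_j=i,\ j\ne\rho_i\}$.

Agent $i$ *trusts $v$ at stage $\tau$* if $v=i$, or $v\in\operatorname{ch}(i)$, or $v\in\mathcal N_i$ and $\tau_v<\tau$.

Agent $i$ *has evidence for $(j,\tau)$ below level $\ell$* if $i=j$, or if an agent that it trusts at stage $\tau$ holds a record $(j,\tau,\ell',\cdot)$ with $\ell'<\ell$.

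Agent $i$ *endorses* a record $(j,\tau,\ell,e)$ if $e=i$, it trusts the holder at stage $\tau$, and it has evidence for $(j,\tau)$ below level $\ell$.

Agent $i$ accepts if the labels it sees are well formed and the following tests hold.

**(T1)** $\rho_j=\rho_i$ and $\hat y_j=\hat y_i$ for all $j\in\mathcal N_i$. If $i\ne\rho_i$, then $h_j<h_i$ for some $j\in\mathcal N_i$.

**(T2)** For every $j\in\mathcal N_i$, agent $i$ has evidence for $(j,\tau_j)$ below level $N+1$.

**(T3)** For every stage $\tau$,

$$c_i^\tau=\#\{\text{stage-}\tau\text{ records held by }i\}-\#\{\text{stage-}\tau\text{ records endorsed by }i\}+\sum_{j\in\operatorname{ch}(i)}c_j^\tau .$$

If $i=\rho_i$, then $c_i^\tau=0$.

**(T4)** $\|\phi_i(\lambda_i)-\hat y_i\|\le\gamma$ and $\zeta_i=\lambda_i+\sum_{j\in\operatorname{ch}(i)}\zeta_j$. If $i=\rho_i$, then $\zeta_i=0$.

**Lemma 7** Every admissible network has a labeling that passes (T1)-(T4). In every such labeling, the vectors $\hat y_i$ have a common value $\hat y$ with $\|\hat y-y^*\|\le\epsilon$.

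**Proof 7** *Existence.* Use the root, tree and stages of Lemma 6, and let $h_i$ be the directed distance from $\rho$ to $i$. Fix $j$ and put $F=\{v:\tau_v<\tau_j\}$. Then $i$ trusts $v$ at stage $\tau_j$ exactly when $i\in E_v^F$.

Run a breadth-first search from $j$ through the sets $E_v^F$, $v\in K_j$. A set containing $j$ gets level $1$ and endorser $j$. A set first reached from a set of level $\ell$ gets level $\ell+1$, and a common member of the two sets is its endorser. Give each $v$ so reached the corresponding record with subject $j$ and stage $\tau_j$.

By Lemma 6, each agent holds at most $\Lambda$ records and (T2) holds. Every record is endorsed exactly once, so subtree sums satisfy (T3).

Round $y^*$ and each $\lambda_i^*$, $i\ne\rho$, to $\kappa\mathbb Z^d$. This defines $\hat y$ and these $\lambda_i$. Put $\lambda_\rho=-\sum_{i\ne\rho}\lambda_i$. All errors are at most $N\kappa\sqrt d=m\gamma/2$, so these vectors lie in $\Gamma$. Lemma 1 and (3) give $\|\phi_i(\lambda_i)-\hat y\|\le\gamma$. Subtree sums then satisfy (T4).

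*No agent is omitted.* Take any labeling that passes the tests. By (T1) and strong connectivity, the $\rho_i$ and $\hat y_i$ have common values $\rho$ and $\hat y$. An agent with least $h_i$ must be $\rho$, so $\rho\in\mathcal V$.

Let $\mathcal R$ consist of $\rho$ and its descendants under $\operatorname{ch}$. It is a tree, because every agent names one parent and $\rho$ is nobody's child. We prove by induction on $\tau$ that

$$i\in\mathcal R,\quad j\in\mathcal N_i,\quad \tau_j\le\tau\quad\Longrightarrow\quad j\in\mathcal R. \tag{10}$$

This is vacuous for $\tau=0$. Assume it for $\tau-1$. Then members of $\mathcal R$ trust only members of $\mathcal R$ at stage $\tau$.

Summing (T3) over $\mathcal R$ shows that its members endorse as many stage-$\tau$ records as they hold. Every stage-$\tau$ record that they endorse is held in $\mathcal R$, and no record is endorsed twice. Therefore every stage-$\tau$ record held in $\mathcal R$ is endorsed by a member of $\mathcal R$.

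Now let $i\in\mathcal R$ hear $j$, with $\tau_j=\tau$. By (T2), a stage-$\tau$ record with subject $j$ is held in $\mathcal R$. Take one of least level. Its endorser lies in $\mathcal R$ and has evidence below that level. By minimality, the endorser must be $j$ itself. This proves (10).

Thus $\mathcal R$ contains all in-neighbors of its members. Strong connectivity gives $\mathcal R=\mathcal V$.

*Accuracy.* Summing (T4) now gives $\sum_i\lambda_i=0$. Put $a_i=\phi_i(\lambda_i)$. By Lemma 1 and (3),

$$m\sum_i\|a_i-y^*\|^2\le\sum_i(\lambda_i-\lambda_i^*)^\top(a_i-y^*)=\sum_i(\lambda_i-\lambda_i^*)^\top(a_i-\hat y)\le3R\gamma|\mathcal V|.$$

Some $i$ therefore has $\|a_i-y^*\|\le\sqrt{3R\gamma/m}=\epsilon/2$. Hence $\|\hat y-y^*\|\le\epsilon/2+\gamma\le\epsilon$. ∎

It remains to reach an accepted labeling from an arbitrary state. We use the standard method of checking and resetting, [13], with a minimum-rule clock as in [22].

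Messages are binary vectors, held constant between integer times. Receivers round each coordinate, which removes all link errors when $\delta<1/2$. Put $J=N^2+N|\Gamma|^2$ and $\bar q=N+NJ+1$. A message consists of a label, a clock $q_i\in\{0,\dots,\bar q\}$ and at most one packet. At each integer time, agent $i$ acts as follows.

**(A1) Clock.** If all clocks on $\mathcal N_i\cup\{i\}$ equal $\bar q$ and agent $i$ does not accept, it *resets* $q_i$ to $0$. Otherwise it sets

$$q_i\leftarrow\min\Big\{\bar q,\ 1+\min_{j\in\mathcal N_i\cup\{i\}}q_j\Big\}.$$

**(A2) Flooding.** If the new clock value is $N$, the agent discards all packets and creates its own. These are the pairs $(i,j)$ with $j\in\mathcal N_i$, and the triples $(i,z,\lambda)$ with $z,\lambda\in\Gamma$ and $\|\phi_i(\lambda)-z\|\le\gamma$. If $N<q_i<\bar q$, it stores the packets just received. In both cases it broadcasts a stored packet that it has not yet sent, if there is one.

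**(A3) Relabeling.** When its clock rises to $\bar q$, the agent reconstructs the digraph and all local tests from its packets. It adopts its part of the lexicographically first accepted labeling, or a default label if there is none. While its clock stays at $\bar q$, its message is unchanged.

The plant input is

$$u_i=-\Upsilon_ix_i+\Psi_i(\hat y_i-y_i). \tag{11}$$

**Theorem 2** Let Assumptions 1-3 hold, with $0<\epsilon\le1$ and $0\le\delta<1/2$. Suppose that the agents share their sampling instants and have unrestricted local memory and computation. Then (A1)-(A3) and (11) satisfy (P1) and (P2) with binary messages of dimension

$$k=O\Big(\sqrt N\log^{7/2}N+d\log\frac{NdR}{m\epsilon}\Big). \tag{12}$$

In every $\delta$-run the messages are eventually constant.

**Proof 8** A clock and a packet occupy $O(b)$ bits, which gives (12).

If no reset occurs, the least clock increases until all clocks equal $\bar q$. The labels are then constant. They are accepted, since otherwise a reset would occur.

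Suppose that a reset occurs at time $t_0$. A clock never exceeds by more than one the previous value of its own clock or of an in-neighbor's clock. By strong connectivity,

$$q_j(t_0+a)\le a\quad\text{for all }j\text{ and all }a\ge N-1. \tag{13}$$

Thus no reset occurs in $[t_0+N,t_0+\bar q]$. Let $t_1$ be the last reset time in $[t_0,t_0+N-1]$. Applying (13) also to $t_1$, and using $\bar q\ge2N$, shows that there is no reset in $(t_1,t_1+\bar q]$. Hence all clocks are at least $a$ at time $t_1+a$, for $a\le\bar q$. By (13), they all equal $a$ for $N-1\le a\le\bar q$.

All agents therefore begin (A2) together, with correct packets. There are at most $J$ packets, and each agent sends each at most once. Among the $NJ+1$ flooding rounds there is thus one in which nothing is sent. By then every agent has all packets of its in-neighbors, and hence all packets.

In (A3), all agents then compute the same accepted labeling, which exists by Lemma 7. The messages never change again.

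In both cases, Lemma 7 shows that eventually $\hat y_i=\hat y$ with $\|\hat y-y^*\|\le\epsilon$. By (11), $\dot y_i=\hat y-y_i$, so $y_i\to\hat y$. ∎

**Remark 2** Fix $d$, $m$, $R$, $0<\epsilon<1/20$ and $a>0$, and let $N^{-a}\le\delta<1/2$. By Theorems 1 and 2, the least message dimension is $\sqrt N$ up to polylogarithmic factors. Theorem 2 is an asymptotic statement about message length. Its constants are large and its flooding time is exponential in $d$. It concerns the outputs only, and boundedness of $x_i$ under (11) depends on the zero dynamics of the plant.

**Remark 3** The proofs also apply to certifying a claimed number of agents by a one-way proof-labeling scheme under Assumption 1. For large $N$, the optimal label length lies between $\frac1{10}\sqrt{N\log N}$ and $O(\sqrt N\log^{7/2}N)$ bits. For the lower bound, apply Lemma 4 with the claimed number $2n+1$. For the upper bound, drop the vector fields, keep (T1)-(T3), and count the agents along the tree.

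The square-root cost arises only when all the requirements are imposed together.

**Proposition 1** In the setting of Theorem 2, messages of $O(b)$ bits suffice in each of the following cases.

(1) The agents know $|\mathcal V|$.

(2) The digraph is balanced with unit weights.

(3) The initial controller states may be prescribed.

(4) Property (P2) is dropped.

**Proof 9** In (1) and (2), delete the stages, records and counters, together with (T2) and (T3). Add subtree sizes, checked like the sums in (T4), so that the root obtains $|\mathcal R|$. It suffices to verify that $|\mathcal R|=|\mathcal V|$. In (1), the root does this directly.

In (2), add a number $\eta_i$ to each label. Let $\chi$ be the indicator vector of the root, and test

$$\big|(L\eta)_i-1+|\mathcal R|\chi_i\big|<1/N .$$

Since $\mathbf 1^\top L=0$, summing these inequalities gives $|\mathcal R|=|\mathcal V|$. Conversely, $L\eta=\mathbf 1-|\mathcal V|\chi$ has a solution with $\mathbf 1^\top\eta=0$. Using a path between its largest and smallest entries, we get

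$$\frac{\|\eta\|_\infty^2}{2N}\le\frac12\sum_i\sum_{j\in\mathcal N_i}(\eta_i-\eta_j)^2=\eta^\top L\eta\le N\|\eta\|_\infty .$$

Thus $\|\eta\|_\infty\le2N^2$. After rounding to multiples of $1/(2N^2)$, the entries occupy $O(\log N)$ bits and still pass the test.

In (3) and (4), the labels are computed but not broadcast. In (3), start all clocks at $0$ and never reset. In (4), treat the acceptance test as always failing, and change $\hat y_i$ only in (A3). By Proof 8, the agents eventually repeat the same synchronized computation and obtain the same $\hat y$ each time. ∎

## 5 Numerical Examples

Both examples are computed exactly, with $d=1$, $f_i(y)=\frac12(y-b_i)^2$ and $g_i(y)=y-2$.

**Example 1** The algorithm of [1] does need its initialization. While the constraints are inactive and the multipliers are zero, its closed loop is

$$\dot y_i=-\frac{y_i-b_i}{z_i^i}-\alpha(Ly)_i-(L\eta)_i,\qquad \dot\eta=\alpha Ly,\qquad \dot z=-(L\otimes I)z .$$

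Take three agents with $(b_1,b_2,b_3)=(0,1,0)$, so that $y^*=1/3$. On the ring $1\to2\to3\to1$, each estimate $z_i$ tends to $\frac13\mathbf 1$. Keep these limiting values and add the link $2\to1$. Then

$$L=\begin{bmatrix}2&-1&-1\\-1&1&0\\0&-1&1\end{bmatrix}.$$

For every $\alpha$, the state $y=\frac12\mathbf 1$, $\eta=(0,\frac32,0)^\top$, $z_i=\frac13\mathbf 1$ is an equilibrium. Its outputs differ from $y^*$ by $1/6$.

**Example 2** Partial sums along a tree are not enough. Let agent 1 hear 2 and 3, let 2 and 3 both hear 4, and let 4 hear 1. Take $b_4=1$ and $b_i=0$ otherwise, so that $y^*=1/4$. With root 1 and parents $p_2=p_3=1$, $p_4=2$, the partial sums of the gradients at $y^*$ are

$$\zeta_4=-\tfrac34,\qquad\zeta_2=-\tfrac12,\qquad\zeta_3=\tfrac14,\qquad\zeta_1=0 .$$

Now let agent 3 hear a new agent 5 in place of 4. Agent 5 hears 1, has $b_5=1$, and sends the same label as agent 4. In particular it names 2 as its parent, although 2 does not hear it. With these unrounded values, (T1) and (T4) still hold at $\hat y=1/4$, but the optimum has moved to $2/5$.

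The records detect the change. In the original network, give every agent stage 1. Agents 4, 2 and 3 then hold the records $(4,1,1,4)$, $(4,1,2,2)$ and $(4,1,3,1)$, respectively, which give agent 3 its evidence for agent 4. After the change there is no record with subject 5, so agent 3 fails (T2).

## 6 Conclusion

The prescribed initial value of the eigenvector estimator in [1] and most of its length can be removed together, at any fixed accuracy. For deterministic, settling and noise-tolerant algorithms on digraphs whose size is only bounded by $N$, about $\sqrt N$ bits per message are necessary and sufficient, up to logarithmic factors. The lower bound comes from hiding agents from the sum of the costs. The upper bound verifies in stages that no agent is hidden.

Three questions remain open: the exact logarithmic factor, the case of identifiers drawn from a range of size $O(N)$, and whether a smooth continuous-time controller can attain the square-root dimension.
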